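# Large networks without a potential: positive externalities lead to independent dyads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dense directed network formation game in which players of finitely many types revise one link at a time. We assume neither a potential nor logistic shocks, so the stationary distribution need not be an exponential random graph model. Suppose that reciprocity and all externalities are nonnegative, that the indirect-link and popularity effects are strictly positive, that the shocks have a continuous positive density, and that the mean-field equation has finitely many solutions. The last condition holds for almost every vector of direct payoffs, and always in the logit and probit models with one type. We prove that for every $\eta>0$, outside an event of probability $e^{-cn^2}$, the stationary network differs in at most $\eta n^2$ links from a mixture of networks with independent dyads, indexed by the stable solutions. The externalities may be arbitrarily strong, and phase transitions are included. We also find the phase diagram of the one-type logit model with reciprocity, indirect links and popularity. Finally, we give two games that have the same mean-field equation but select different solutions.

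## 1 The model and the main result

In the game of Mele (2017), $n$ players meet at random and revise their directed links myopically. When payoffs satisfy certain symmetry restrictions and shocks are logistic, the game has a potential $Q$, and the long-run probability of a network $g$ is proportional to $e^{Q(g)}$. This is an exponential random graph model (ERGM). Appendix D of that paper, following Chatterjee and Diaconis (2013), shows that identical players with positive externalities generate approximately a mixture of Erdős–Rényi graphs.

That analysis starts from the formula $e^{Q(g)}$, and the formula is fragile. With identical players it requires the coefficient on indirect links to equal the coefficient on popularity. We show that the conclusion survives without the formula, and that it extends to reciprocity and discrete covariates.

Player $i$ has a type $\tau_i\in\{1,\dots,K\}$, and the share of type $k$ tends to $\nu_k>0$. There are $N=n(n-1)$ possible links. The link $e=ij$ belongs to the *block* $b=(\tau_i,\tau_j)$, and the pair $\{ij,ji\}$ is a *dyad*. In each period a link $ij$ is drawn uniformly. Player $i$ sets $g_{ij}=1$ with probability

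$$q_{ij}(g)=F\big(\Phi_{ij}(g)+m_{\tau_i\tau_j}\,g_{ji}\big),$$

and sets $g_{ij}=0$ otherwise. Here $F$ is the distribution function of a cost shock, $m$ is the payoff from reciprocity, and

$$
\begin{aligned}
\Phi_{ij}(g)={}&\alpha_{\tau_i\tau_j}+\frac1n\sum_{h\ne i,j}v_{\tau_i\tau_j\tau_h}\,g_{jh}+\frac1n\sum_{h\ne i,j}w_{\tau_i\tau_j\tau_h}\,g_{hi}\\
&+\sum_{H\in\mathcal H}\frac{1}{n^{|H|-2}}\sum_{\varphi}\theta_H(\tau\circ\varphi)\prod_{(a,a')\in H}g_{\varphi(a)\varphi(a')}.
\end{aligned}\tag{1}
$$

The coefficients $v$ and $w$ measure indirect links and popularity. The finite family $\mathcal H$ contains any further externalities. Each $H$ is a simple directed graph on $\{1,\dots,|H|\}$, with $|H|\geq3$ and no arc between $1$ and $2$. The map $\varphi$ runs over injections into the players with $\varphi(1)=i$ and $\varphi(2)=j$. The coefficients do not depend on $n$.

**ASSUMPTION 1** *All entries of $m$ and of the $\theta_H$ are nonnegative. All entries of $v$ and $w$ are positive.*

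**ASSUMPTION 2** *$F$ has a continuous, strictly positive density on $\mathbb R$.*

The chain has a unique stationary distribution $\pi_n$. In general it is not reversible.

For $u\in\mathbb R^{K\times K}$, the *dyadic chain* is obtained by replacing $\Phi_{ij}$ with the constant $u_{\tau_i\tau_j}$. Under its stationary law $D_n(u)$ the dyads are independent. The probabilities $p_{kl}$ of a link and $p^*_{kl}$ of a mutual link solve

$$
\begin{aligned}
p_{kl}&=(1-p_{lk})F(u_{kl})+p_{lk}F(u_{kl}+m_{kl}),\\
2p^*_{kl}&=p_{lk}F(u_{kl}+m_{kl})+p_{kl}F(u_{lk}+m_{lk}).
\end{aligned}\tag{2}
$$

With one type and $m=0$, this is the directed Erdős–Rényi graph with link probability $F(u)$.

Define $\Psi_b(u)=\lim_n\mathbb E\,\Phi_e(Z)$, where $Z\sim D_n(u)$ and $e$ is in block $b$. Then $\Psi-\alpha$ is a polynomial in $(p,p^*)$ with nonnegative coefficients. Let $\mathcal U$ be the set of solutions of the *mean-field equation* $u=\Psi(u)$. We call a solution *stable* if the Jacobian of $\Psi$ at it has spectral radius at most one.

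**ASSUMPTION 3** *$\mathcal U$ is finite.*

Since $\Psi$ is bounded, Assumption 3 holds whenever $K=1$ and $F$ is real analytic. For any $K$ it holds for almost every $\alpha$, by Sard's theorem applied to the proper $C^1$ map $u\mapsto u-(\Psi(u)-\alpha)$.

**THEOREM 1** *(Independent dyads without a potential). Let Assumptions 1–3 hold. For every $\eta>0$ there is $c>0$ with the following property. For all large $n$, a network $G\sim\pi_n$ can be coupled with a random stable solution $U\in\mathcal U$ and a network $Z$, whose law given $U$ is $D_n(U)$, so that*

$$\mathbb P\big(|G\,\triangle\, Z|>\eta n^2\big)\le e^{-cn^2}.$$

Thus, under these assumptions, players of the same type do not split into classes in the long run. The externalities affect the limiting subgraph densities only through $U$.

A sign condition is needed, by Theorem 14 in Mele's appendix. Some strict interaction between players is also needed. If each player responds only to her own out-degree, the rows of $g$ are independent, and on the phase transition curve the limit is not an Erdős–Rényi mixture (Aristoff and Zhu, 2018). We do not know whether positivity of just one of $v$ and $w$ suffices. Theorem 1 does not identify the law of $U$, a question we address for special cases in Section 5.

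Much is known when there is a potential. Bhamidi, Bresler and Sly (2011) and Bresler, Nagaraj and Nichani (2024) study the dynamics of ERGMs with positive interactions. Eldan and Gross (2018) and Winstein (2026) give Hamming-distance approximations by graphs with independent links, or by mixtures of them. Magnanini (2026) adds vertex types, and Bhattacharya et al. (2026) add edge colors. All of these concern Gibbs measures, and the behavioral model of Butts and Murray-Watters (2026) also uses a potential. For other dense graph dynamics there are limit theorems for trajectories, such as those of Garbe et al. (2024) and Athreya, den Hollander and Röllin (2025). When there are several attractors, such theorems do not say which ones carry stationary mass.

The closest results without a potential are finite dimensional. Benaïm and Hirsch (1999) show that stationary measures of noisy cooperative systems concentrate on equilibria that are not linearly unstable, and Hofbauer and Sandholm (2007) treat supermodular population games. An argument based on linear stability cannot give Theorem 1. If small $v,w>0$ are added to the Aristoff–Zhu example, a population split into high-degree and low-degree players is still stable against small perturbations of the linking probabilities. It dissolves only because individual players change class, on a time scale exponential in $n$.

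Our main tool is therefore a comparison principle for two unlikely paths, valid for $e^{\delta n^2}$ periods (Section 3). In Section 4 it replaces the variational problem. The step-by-step entropy coupling follows the method of Marton (1996). Two other ideas come from deterministic monotone dynamics: comparing a state with its relabelings (Mierczyński and Poláčik, 1989), and showing that a recurrent set with ordered points contains a continuum of equilibria (Hirsch, 1999).

## 2 A short course on the link dynamics

We identify a network with its set of links. For a matrix $\psi$ indexed by links, put $\|\psi\|=N^{-1}\sum_e|\psi_e|$ and $\bar\psi=N^{-1}\sum_e\psi_e$. A vector $u\in\mathbb R^{K\times K}$ is viewed as a matrix that is constant on blocks. We also write $\|u\|$ and $\bar u$ for the limits of these quantities as $n\to\infty$.

A *relabeling* is a type-preserving permutation of the players. Both $\Phi$ and the dynamics commute with relabelings. Step $t$ of a chain leads from $X_t$ to $X_{t+1}$, and a *sweep* is $N$ steps. Constants $C$ depend only on the model, while constants $c>0$ may also depend on the tolerances in a statement. Throughout, $n$ is large.

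### 2.1 Marginal utilities

By (1) and Assumption 1, there are $L\geq1$ and $\lambda\in(0,1]$ such that $|\Phi_e|\le L$ and the following holds.

**(M)** Adding a link $e'$ raises $\Phi_e$ by an amount in $[0,L/n]$ if $e$ and $e'$ share a player, and in $[0,L/n^2]$ otherwise. The increase is at least $\lambda/n$ if $e=ij$ and $e'\in\{jh,hi\}$ with $h\ne i,j$.

In particular,

$$\|(\Phi(x)-\Phi(y))_+\|\le 5L\,|x\setminus y|/N. \tag{3}$$

All arguments of $F$ in Sections 2–4 lie in a fixed compact interval. On it, $q_0\le F\le 1-q_0$ and $f\le F'\le C$, for some $q_0,f\in(0,1)$. If $|x\triangle y|=k\le\rho N$ with $\rho\le1$, the transition matrix therefore satisfies

$$P^k(x,y)\ge k!\,(q_0/N)^k\ge e^{-\omega(\rho)N},\qquad \omega(\rho)=\rho\log\frac{e}{q_0\rho}. \tag{4}$$

Let $\mathrm{Hi}(b,z,\gamma)$ be the set of networks for which $\Phi_e\ge z$ on at least $\gamma N$ of the possible links $e$ of block $b$. Define $\mathrm{Lo}(b,z,\gamma)$ in the same way with $\Phi_e\le z$. If $u$ has entries in $[-L,L]$, then

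$$\|(\Phi(g)-u)_+\|>\zeta\ \Longrightarrow\ g\in \mathrm{Hi}\Big(b,\,u_b+\frac\zeta2,\,\frac{\zeta}{4LK^2}\Big)\text{ for some }b. \tag{5}$$

The analogous implication holds for $(u-\Phi(g))_+$ and $\mathrm{Lo}$.

**LEMMA 1** *(Crossing). Fix $b$, $z'<z$ and $\gamma>0$. There are $\eta\in(0,1]$ and a partition of the networks into $e^{O(n)}$ cells with the following property. For any two cells $\mathcal Q,\mathcal Q'$, some relabeling $\sigma$ satisfies $|\sigma x\setminus y|>\eta N$ for all $x\in \mathcal Q\cap\mathrm{Hi}(b,z,\gamma)$ and $y\in \mathcal Q'\cap \mathrm{Lo}(b,z',\gamma)$.*

**Proof.** Put $\Delta=\gamma^2(z-z')$. Each externality in (1) is an average of a bounded summand over tuples of players. Replace it by the average over $k$ independent uniform tuples. The resulting matrix $\hat\Phi$ satisfies $\mathbb E\|\hat\Phi-\Phi(g)\|\le C/\sqrt k$. For a large fixed $k$, every $g$ thus has a sample with error at most $\Delta/8$.

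The matrix $\hat\Phi$ is determined by the sample and the links incident to it, so it has $e^{O(n)}$ possible values. Choose one such approximation for each $g$, and group the networks accordingly. On each cell, $\Phi$ has diameter at most $\Delta/4$.

Take one pair $x,y$ as in the statement. A uniform relabeling sends each link to a uniform link of the same block. Hence some $\sigma$ gives at least $\gamma^2N$ links with $\Phi_e(\sigma x)\ge z$ and $\Phi_e(y)\le z'$. Then $\|(\Phi(\sigma x)-\Phi(y))_+\|\ge\Delta$. For every other pair from the two cells this norm is at least $\Delta/2$, and (3) finishes the proof. ■

### 2.2 Dyads

We can run a chain with independent uniform links $e_t$ and independent uniform variables $\xi_t\in[0,1]$, creating the link when $\xi_t\le q_{e_t}$. Chains that use the same $(e_t,\xi_t)$ have *common noise*. A dyad is *empty* if both of its links are absent.

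**LEMMA 2** *Consider any chain whose choice probabilities are at most $1-q_0$, and put $c_0=q_0^2e^{-2}$. For integers $s,k\geq1$, the probability that at least $k$ dyads are never empty during $s$ given consecutive sweeps is at most*

$$3\sqrt{sN}\binom{N/2}{k}e^{-c_0sk}.$$

*For fixed $\kappa>0$, this is at most $e^{-cn^2}$ when $k=\lceil\kappa N\rceil$ and $s$ is a large enough constant. The same holds when $k=\lceil\kappa n\rceil$ and $s=n$.*

**Proof.** A dyad is emptied if two consecutive revisions of it concern different links and both have $\xi>1-q_0$. Let the revisions arrive instead as a Poisson process of rate $N$ on $[0,s]$. In each unit interval, a dyad receives exactly two revisions, of the kind just described, with probability $c_0$. These events are independent across dyads and intervals. Take a union bound over sets of $k$ dyads. Then condition on having exactly $sN$ arrivals, an event of probability at least $1/(3\sqrt{sN})$. ■

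**LEMMA 3** *(Tracking). For every $\eta>0$ there are an integer $s$ and $\delta,c>0$ with the following property. Fix $u\in[-L,L]^{K\times K}$. Run the chain $X$ from any state and the dyadic chain $Z$ from $D_n(u)$, with common noise. Outside an event of probability $e^{-cn^2}$, if $\|(\Phi(X_t)-u)_+\|\le\delta$ for all $t<sN$, then*

$$|X_{sN}\setminus Z_{sN}|\le\eta N\quad\text{and}\quad \|(\Phi(X_{sN})-\Psi(u))_+\|\le\eta.$$

*The same holds with all three differences reversed.*

**Proof.** Consider a dyad that meets $X\setminus Z$ at time $sN$. Either it was never empty in $X$, or at some step it acquired a link of $X\setminus Z$ while having none. Since $m\ge0$, the conditional probability that step $t$ produces such an acquisition is at most $C\|(\Phi(X_t)-u)_+\|$. Choose $s$ by Lemma 2 with $\kappa=\eta/4$, and then $\delta$ with $C\delta s\le\eta/8$. A binomial tail bound gives the first conclusion.

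For $Z\sim D_n(u)$, property (M) gives $\operatorname{Var}\Phi_e(Z)=O(1/n)$. Thus $\|\Phi(Z)-\Psi(u)\|$ has mean $o(1)$. It changes by $O(1/N)$ when one dyad changes, so by the bounded differences inequality it exceeds $\eta/2$ with probability at most $e^{-cn^2}$. The second conclusion now follows from (3) and the first, applied with a smaller $\eta$. For the reversed statement, exchange the roles of $X$ and $Z$. ■

### 2.3 Labels and dates

**LEMMA 4** *(Forgetting). Let $t\ge e^{n^{3/2}}$ and $0\le k\le t^{1/4}$. For every state $x$, set $B$ and relabeling $\sigma$,*

$$\mathbb P_x(X_{t+k}\in\sigma B)\ge\tfrac12\,\mathbb P_x(X_t\in B)-e^{-n^3}.$$

**Proof.** Suppose first that $\sigma$ exchanges two players of the same type. Then $\sigma X$ is a copy of the chain started at $\sigma x$, and it coincides with $X$ whenever both players are isolated. From any state this happens within $4n$ steps with probability at least $(q_0/N)^{4n}$. Let the copies move together after they meet. Their laws at any time $r\ge e^{n^{3/2}}$ are then within $e^{-2n^3}$ in total variation. A general relabeling is a product of fewer than $n$ such exchanges.

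For the time shift, write $P=q_0I+(1-q_0)P'$, where $P'$ is stochastic. The ratio of the coefficients of $(P')^j$ in $P^{t+k}$ and in $P^t$ is

$$\prod_{l=1}^k \frac{q_0(t+l)}{t+l-j}.$$

This is at least $1/2$ when $t-j\le q_0t+t^{2/3}$. By Hoeffding's inequality, the other $j$ have total weight at most $\exp(-2t^{1/3})$ in $P^t$. ■

## 3 Comparison of unlikely paths

A *$\rho$-subsidized chain* follows the original dynamics, except that at some steps $\rho$ is added to the argument of $F$ for every link. Whether a step is subsidized is a function of the chain's own past. It is allowed that no step is subsidized.

We record each step as a *decision* $(e,1)$ or $(e,0)$. For a pair of chains $X,Y$, a *fault at $e$* occurs when $X$ decides $(e,1)$ and $Y$ does not, or when $Y$ decides $(e,0)$ and $X$ does not. A dyad is *disordered* if it meets $X\setminus Y$, and *ordered* otherwise. An ordered dyad can become disordered only through a fault at one of its links.

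The next lemma couples two conditioned chains. Its last term does not depend on the length of the paths.

**LEMMA 5** *Let $X,Y$ have choice probabilities $q^X_e(t),q^Y_e(t)$, and let $A,B$ be sets of their paths of length $T$, of positive probability. There is a step-by-step coupling of $X$ given $A$ with $Y$ given $B$ that has the following property. For every $\varepsilon\in(0,1]$ and all sets of links $\Pi_t$ determined by the joint past, the expected number of faults $(t,e)$ with $e\in\Pi_t$ is at most*

$$\frac2N\,\mathbb E\sum_{t<T}\sum_{e\in\Pi_t}\big(q_e^X(t)-q_e^Y(t)+\varepsilon\big)_++\frac6\varepsilon\log\frac1{\mathbb P(A)\mathbb P(B)}.$$

**Proof.** For either chain, let $\mu$ be the law of the next decision given the past, so that $\mu(e,1)=q_e/N$ and $\mu(e,0)=(1-q_e)/N$. Let $\tilde\mu$ be the corresponding law for the conditioned chain. Put $J=\tilde\mu\log(\tilde\mu/\mu)-\tilde\mu+\mu\ge0$. By the chain rule for relative entropy, the expected sum of $J^X$ over all steps and decisions is $\log(1/\mathbb P(A))$, and likewise for $Y$.

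With $d=|\tilde\mu-\mu|$, Taylor's formula gives $J\ge d^2/(2\mu+2d)$. Since $\mu\le1/N$, it follows that $d\le\varepsilon/(2N)+6J/\varepsilon$.

At every step use a maximal coupling of $\tilde\mu^X$ and $\tilde\mu^Y$. The probability of a fault at $e$ is at most

$$\big(\tilde\mu^X(e,1)-\tilde\mu^Y(e,1)\big)_++\big(\tilde\mu^Y(e,0)-\tilde\mu^X(e,0)\big)_+.$$

Apply the bound on $d$ to each of the four terms, and sum. ■

**PROPOSITION 1** *(Comparison principle). Let Assumptions 1 and 2 hold. For all $\rho,\eta\in(0,1]$ there are an integer $s$ and $\delta>0$ with the following property.*

*Let $X$ be the original chain and $Y$ a $\rho$-subsidized chain, with fixed initial states. Let $A,B$ be sets of their paths of length $T\le e^{\delta n^2}$, each of probability at least $e^{-\delta n^2}$. Suppose that*

*(a) for every pair in $A\times B$ and every $t<T$, either step $t$ of $Y$ is subsidized or $|X_t\triangle Y_t|\ge\rho N$.*

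*Suppose also that one of the following holds:*

*(b1) $X_0=Y_0$, and all steps $t<N$ are subsidized;*

*(b2) $T\ge sN$, and every pair in $A\times B$ has $\|(\Phi(X_t)-\Phi(Y_t))_+\|\le\delta$ for all $t<sN$.*

*Then some pair in $A\times B$ satisfies $|X_T\setminus Y_T|\le\eta N$. If $X_0=Y_0$ and every step is subsidized, no bound on $T$ is needed.*

The idea is that a gap between the networks acts like a subsidy. Lemma 5 then bounds the total number of harmful faults over the whole horizon. We can therefore discard, once and for all, the few players who suffer many of them.

**Proof.** Put $\varepsilon=f^2\lambda^2\rho/4$. We choose $\kappa\le\eta/8$ small relative to $\varepsilon$, then $s$ large, and finally $\delta$ small.

*Step 1: regular paths.* Let $\chi=1-1/N$. For either chain and $t\ge N$, define $M_e(t)$ by

$$X_e(t)=\chi^NX_e(t-N)+\frac1N\sum_{r=t-N}^{t-1}\chi^{t-1-r}q_e(r)+M_e(t). \tag{6}$$

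Thus $M_e(t)$ is the sum of the martingale differences of $X_e$ over the last sweep, with weights $\chi^{t-1-r}$. Call player $i$ *noisy* at time $t$ if $|\sum_jM_{ij}(t)|>\kappa n$ or $|\sum_jM_{ji}(t)|>\kappa n$. A path is *regular* if:

1. in any interval of at most $n$ sweeps, at most $\kappa n$ players are ever noisy;
2. in any interval of $n$ sweeps, at most $\kappa n$ dyads are never empty;
3. when $T\ge sN$, at most $\kappa^2N/4$ dyads are never empty during the first $s-1$ sweeps.

Lemma 2 controls conditions 2 and 3. For condition 1, fix $k=\lceil\kappa n/2\rceil$ players, a time $t_i$ for each, and signs. The sum $\sum_i\pm\sum_jM_{ij}(t_i)$ is the final value of a martingale with increments bounded by $2$ and total conditional variance at most $kn$. By Freedman's (1975) inequality, it exceeds $a=\kappa nk$ with probability at most

$$\exp\Big(-\frac{a^2}{2kn+4a/3}\Big)\le e^{-\kappa^2nk/4}.$$

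Columns are treated in the same way. Within a given interval there are $e^{O(n\log n)}$ choices of players, times and signs. Hence irregular paths have probability at most $(T+1)e^{-cn^2}$.

For $\delta<c/3$ we may remove them from $A$ and $B$, and still have $\log(1/(\mathbb P(A)\mathbb P(B)))\le3\delta n^2$.

*Step 2: discarding players.* Use the coupling of Lemma 5. Call $e$ *protected* at step $t$ if $q_e^Y(t)\ge q_e^X(t)+\varepsilon$. The expected total number of faults at protected links is at most $18\delta n^2/\varepsilon$.

In case (b2), apply Lemma 5 again, with $\sqrt\delta$ in place of $\varepsilon$, to the links of ordered dyads at steps $t<sN$. For these links $q^X_e-q_e^Y\le C(\Phi_e(X_t)-\Phi_e(Y_t))_+$. The expected number of such faults is therefore at most $Cs\sqrt\delta\,n^2$.

For small $\delta$, some pair of regular paths in $A\times B$ has at most $\kappa^2N/4$ faults of these kinds. Fix this pair. The rest of the proof is deterministic.

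Let $\mathcal D$ be the set of dyads with such a fault. In case (b2), add the dyads counted in condition 3 for $X$. Then $|\mathcal D|\le\kappa^2n^2/2$. Let $S$ be the set of players who belong to more than $\kappa n$ dyads of $\mathcal D$, so that $|S|\le\kappa n$.

Put $t_0=0$ in case (b1) and $t_0=(s-1)N$ in case (b2). Every dyad outside $\mathcal D$ is ordered at time $t_0$. In case (b2) it stays ordered through time $t_0+N$.

*Step 3: the gap protects the order.* We prove by induction on $t\in[t_0,T]$ that

$$\text{each player outside $S$ is in at most $5\kappa n$ disordered dyads at time $t$.} \tag{7}$$

This implies $|X_t\setminus Y_t|\le7\kappa n^2\le\eta N$, as required. It holds at $t_0$. Suppose that it holds on $[t_0,t]$, where $t<T$.

For $r\in[t_0,t]$, let $\mathrm{out}_j(r)$ and $\mathrm{in}_j(r)$ be the out-degree and in-degree of $j$ in $Y_r\setminus X_r$, divided by $n$. Let $\rho_r\in\{0,\rho\}$ be the subsidy at step $r$. Pass from $X_r$ to $X_r\cup Y_r$ and then to $Y_r$, using (M) and (7). For every ordered dyad with $i,j\notin S$, this gives

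$$q^Y_{ij}(r)-q^X_{ij}(r)\ge f\big(\lambda\,\mathrm{out}_j(r)+\lambda\,\mathrm{in}_i(r)+\rho_r\big)-C\kappa. \tag{8}$$

For a fixed $i\notin S$, at most $6\kappa n$ partners $j$ are excluded from (8). Also $n^{-1}\sum_j\mathrm{out}_j(r)=|Y_r\setminus X_r|/n^2$, and by (a) this is at least $\rho-C\kappa$ whenever $\rho_r=0$. Summing (8) yields

$$\frac1n\sum_j\big(q^Y_{ij}(r)-q^X_{ij}(r)\big)\ge f\lambda\rho-C\kappa.$$

The same bound holds for column sums, by using the in-degrees.

Now let $t\ge t_0+N$, and let $i\notin S$ be noisy in neither path at time $t$. Subtract (6) for the two chains and sum over the row of $i$. We obtain

$$\mathrm{out}_i(t)\ge-5\kappa+(1-e^{-1})(f\lambda\rho-C\kappa)-2\kappa\ge f\lambda\rho/2.$$

Similarly $\mathrm{in}_i(t)\ge f\lambda\rho/2$. By (8), both links of every ordered dyad joining $i$ to a player outside $S$ are protected at step $t$. In case (b1) with $t<N$, the subsidy protects all ordered dyads between players outside $S$.

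Consequently, if a dyad outside $\mathcal D$ with both players outside $S$ becomes disordered at a step $r\in[t_0,t]$, then $r\geq t_0+N$ and each of its players is noisy at time $r$ in one of the paths.

We now count the disordered dyads joining $i\notin S$ to some $j$ at time $t+1$. At most $\kappa n$ have $j\in S$, and at most $\kappa n$ lie in $\mathcal D$. Consider the others. Those that last became disordered at a step $r\ge t-nN$ number at most $2\kappa n$, by condition 1 for the two paths. The remaining ones have been nonempty in $X$ for $n$ sweeps, so they number at most $\kappa n$. This proves (7) at time $t+1$.

Finally, suppose that $X_0=Y_0$ and every step is subsidized. Then (8) protects all ordered dyads between players outside $S$ at all times. Step 1 is unnecessary, and it was the only place where we used the bound on $T$. ■

## 4 The stationary distribution

Assumptions 1–3 hold throughout this section. The main work is to show that the marginal utilities are nearly constant on blocks.

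**PROPOSITION 2** *For every $\eta_0>0$ there is $c>0$ such that, for large $n$, the set*

$$A_n=\{g:\ \|\Phi(g)-u\|\ge\eta_0\text{ for all }u\in\mathcal U\}$$

*has $\pi_n(A_n)\le e^{-cn^2}$.*

Suppose instead that $\pi_n(A_n)=e^{-o(n^2)}$ along a subsequence. To avoid repeated extractions, fix a nonprincipal ultrafilter on that subsequence. All limits in Sections 4.1–4.3 are taken along it. Times, cells and relabelings may depend on $n$.

A sequence of probabilities $a_n$ is *negligible* if $\lim n^{-2}\log a_n<0$, and *substantial* otherwise. A sequence $T_n$ is *moderate* if $\log(1+T_n)=o(n^2)$. If a union of moderately many events is substantial, then so is the likeliest of them. We use this repeatedly to fix times and cells.

### 4.1 A recurrent network

Given initial states $x=x_n$, call a set $B=B_n$ *reachable* if $\mathbb P_x(X_t\in B)$ is substantial for some moderate $t$. Let $\mathcal B$ be the countable family of sets $\mathrm{Hi}(b,z,\gamma)$, $\mathrm{Lo}(b,z,\gamma)$, $\{\bar\Phi\ge z\}$ and $\{\bar\Phi\le z\}$, with $z,\gamma$ rational.

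**LEMMA 6** *(Return). One can choose $x\in A_n$ so that the following holds. For every finite family $\mathcal C\subset\mathcal B$ of reachable sets, there are a set $R$ and a moderate $T_{\mathcal C}$ such that:*

1. *from every state in $R$, each set in $\mathcal C$ is hit by time $T_{\mathcal C}$ with probability at least $1/T_{\mathcal C}$;*
2. *for every moderate $T$ and substantial $a_n$, there is a moderate $T'$ with $\mathbb P_x(X\text{ avoids }R\text{ during }[T,T'])\le a_n$.*

**Proof.** List the finite subfamilies of $\mathcal B$ as $\mathcal C_1,\mathcal C_2,\dots$. Let $R_{ij}$ be the set of states from which each member of $\mathcal C_i$ is hit by time $2^j$ with probability at least $2^{-j}$.

For any set $R$ and integers $0\le k\le l$,

$$\mathbb P_{\pi_n}\big(X_0\in R,\ X\text{ avoids }R\text{ during }[2^k,2^l]\big)\le2^{k-l},$$

because the shifts of this event by $0,2^k,2\cdot2^k,\dots,2^l$ are disjoint. Hence the function

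$$y\mapsto\sum_{i\le n}\ \sum_{j\le n^2}\ \sum_{k\le l\le n^2}2^{l-k}\,\mathbf 1\{y\in R_{ij}\}\,\mathbb P_y\big(X\text{ avoids }R_{ij}\text{ during }[2^k,2^l]\big)$$

has stationary mean at most $n^8$. Choose $x\in A_n$ at which it is at most $\Lambda=n^8/\pi_n(A_n)$. This quantity is moderate.

If the members of $\mathcal C_i$ are reachable, then $x\in R_{ij}$ for some $j=o(n^2)$. Take $R=R_{ij}$ and $T_{\mathcal C}=2^j$. For part 2, choose $k\le l=o(n^2)$ with $2^k\ge T$ and $\Lambda2^{k-l}\le a_n$. ■

Fix this $x$, and define

$$
\begin{aligned}
u_b^+&=\sup\{z:\mathrm{Hi}(b,z,\gamma)\text{ is reachable for some }\gamma>0\},\\
u_b^-&=\inf\{z:\mathrm{Lo}(b,z,\gamma)\text{ is reachable for some }\gamma>0\}.
\end{aligned}
$$

These numbers lie in $[-L,L]$. By (5), for every $\zeta>0$ and moderate $T$, the chain started at $x$ satisfies

$$\|(\Phi(X_t)-u^+)_+\|\le\zeta\quad\text{and}\quad\|(u^--\Phi(X_t))_+\|\le\zeta\qquad\text{for all }t\le T, \tag{9}$$

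outside a negligible event. In particular $u^-\le u^+$.

### 4.2 The extreme values are attained by whole networks

The definition of $u_b^+$ concerns only a small fraction of the links in one block. We now show that almost all links can be near these values at the same time.

**LEMMA 7** *(Holding). For every $\zeta>0$ and integer $s\geq1$, there is a moderate $t^*$ such that the event*

$$\|(u^+-\Phi(X_t))_+\|\le\zeta\qquad\text{for all }t\in[t^*,t^*+sN] \tag{10}$$

*is substantial. The same holds with $(\Phi(X_t)-u^-)_+$ in place of $(u^+-\Phi(X_t))_+$.*

**Proof.** Let $V(y)$ be the probability of (10) with $t^*=0$ and $X_0=y$. Suppose that $\mathbb E_xV(X_t)$ is negligible for every moderate $t$. We construct a subsidized chain for which (10) is also unlikely, and then contradict Proposition 1.

*A common date.* Choose rationals $z_b\in(u_b^+-\zeta/2,u_b^+)$ and $0<\gamma\le\zeta/(4LK^2)$ such that all the sets $B_b=\mathrm{Hi}(b,z_b,\gamma)$ are reachable. Apply Lemma 6 to this family. There is a moderate

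$$t_1\ge\max\{e^{n^{3/2}},(T_{\mathcal C}+sN)^4\}$$

at which $\{X_{t_1}\in R\}$ is substantial. So for each $b$, the event $\{X_{t_b}\in B_b\}$ is substantial for some $t_b\in[t_1,t_1+T_{\mathcal C}]$.

Put $t^*=t_1+T_{\mathcal C}$ and $T=t^*+sN$. For each $b$, take the partition of Lemma 1 with $z=z_b$ and $z'=u_b^+-\zeta/2$. By Lemma 4, there is a cell $\mathcal Q_b$ such that

$$\mathbb P_x\big(X_t\in\sigma(\mathcal Q_b\cap B_b)\big)\text{ is substantial for every }t\in[t^*,T]\text{ and every }\sigma. \tag{11}$$

*The subsidized region.* Let $V_r(y)=\max_{k\le r}\mathbb E_yV(X_k)$. By our supposition, $V_{3T}(x)\le e^{-3cn^2}$ for some $c>0$. Define

$$\Omega=\{V_T\le e^{-cn^2}\},\qquad \Omega_0=\{V_{2T}\le e^{-2cn^2}\}.$$

For $r\le T$, Markov's inequality gives $\mathbb P_x(X_r\notin\Omega_0)\le(2T+1)e^{-cn^2}$. Leaving $\Omega_0$ by time $T$ is therefore negligible. If $\omega(\rho)\le c$, then (4) shows that any state in $\Omega_0$ differs in at least $\rho N$ links from any state outside $\Omega$.

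Let $Y$ start at $x$. Subsidize it by $\rho$ during the first sweep, and afterwards whenever it is in $\Omega$. A subsidy multiplies each transition probability by at most $1+C\rho$.

Split $\mathbb E V(Y_{t^*})$ according to the last subsidized step $r<t^*$. Either $r=N-1$, or $Y_r\in\Omega$, and all later transitions before $t^*$ are ordinary. Hence

$$\mathbb E\,V(Y_{t^*})\le e^{C\rho N}e^{-3cn^2}+T(1+C\rho)e^{-cn^2}.$$

The probability that $Y$ satisfies (10) is at most $e^{C\rho sN}$ times this quantity. Fix $\rho>0$ so small that this bound tends to zero and $\omega(\rho)\le c$.

*The contradiction.* By (5), there are $t\in[t^*,T]$, a block $b$ and a cell $\mathcal Q'$ such that

$$B=\{Y_t\in \mathcal Q'\cap\mathrm{Lo}(b,u_b^+-\zeta/2,\gamma)\}$$

is substantial. Take $\sigma$ and $\eta$ from Lemma 1 for the cells $\mathcal Q_b,\mathcal Q'$. By (11), the event

$$A=\{X_r\in\Omega_0\text{ for all }r\le t,\ \ X_t\in\sigma(\mathcal Q_b\cap B_b)\}$$

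is also substantial. Conditions (a) and (b1) of Proposition 1 hold. Some pair in $A\times B$ therefore has $|X_t\setminus Y_t|\le\eta N$, contrary to the choice of $\sigma$.

For $u^-$, replace every network by its complement. The new chain has distribution function $a\mapsto1-F(-a)$, marginal utilities $-\Phi(1-g)-m$, and the same reciprocity $m$. These utilities are bounded, commute with relabelings, and satisfy (M) and Lemma 1. No other property of (1) was used here or in Proposition 1. ■

Together, (9) and Lemma 7 show that $\Phi$ stays arbitrarily close to $u^+$ for any fixed number of sweeps, with substantial probability. Lemma 3 then gives $\Psi(u^+)=u^+$. If $u^-=u^+$, then (9) at time zero gives $\|\Phi(x)-u^+\|\to0$, which contradicts $x\in A_n$. We conclude that

$$\bar u^-<\bar u^+. \tag{12}$$

### 4.3 Ascents and descents

The chain can climb from $u^-$ toward $u^+$, and it can fall from $u^+$ toward $u^-$. We align one path of each kind so that they approach the same level at the same moment. Until that moment they are separated, and no subsidy is needed to compare them.

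**LEMMA 8** *For every $a\in(\bar u^-,\bar u^+)$ there is $u\in\mathcal U$ with $\bar u=a$.*

**Proof.** Fix rationals with $\bar u^-<a_1<a<a_2<\bar u^+$.

*Construction of the paths.* Let $s_n$ be the largest $k\le n$ for which both events of Lemma 7, with $\zeta=1/k$ and $s=k$, have probability at least $e^{-n^2/k}$ at some starting times at most $e^{n^2/k}$. Then $s_n\to\infty$. Denote the starting times by $t^\uparrow$ for $u^-$ and by $t^\downarrow$ for $u^+$. They are moderate, and both events are substantial.

The set $\{\bar\Phi\ge a_1\}$ is reachable, by Lemma 7. Apply Lemma 6 to it, with failure probability equal to half the probability of holding at $u^-$. By the strong Markov property, it is substantial to hold at $u^-$ and afterwards hit this set within a moderate time. We may fix the first hitting time $T^\uparrow$ after $t^\uparrow$. We may also impose (9) up to that time, with $\zeta=\zeta_n\to0$ slowly.

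We obtain a substantial set of paths, called *ascents*, with the following properties:

1. $\|(\Phi-u^-)_+\|=o(1)$ during the first $s_n$ sweeps after $t^\uparrow$;
2. $\bar\Phi<a_1$ on $[t^\uparrow,T^\uparrow)$, and $\bar\Phi\ge a_1$ at $T^\uparrow$;
3. (9) holds up to $T^\uparrow$ with $\zeta=o(1)$.

In the same way we obtain a substantial set of *descents*. They hold at $u^+$ from time $t^\downarrow$ and then first enter $\{\bar\Phi\le a_2\}$ at time $T^\downarrow$. Call a time *late* if it lies in the last $s_n/2$ sweeps of the path, including its endpoint.

Let $u_b$ be the supremum of those $z$ for which, for some $\gamma>0$ and some late time, a substantial set of ascents is in $\mathrm{Hi}(b,z,\gamma)$. By (5), for every $\zeta>0$, all ascents outside a negligible set satisfy

$$\|(\Phi-u)_+\|\le\zeta\quad\text{at all late times.} \tag{13}$$

*Comparison.* We claim that for every $\zeta>0$, all descents outside a negligible set satisfy

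$$\|(u-\Phi)_+\|\le\zeta\quad\text{at all late times.} \tag{14}$$

Suppose not. By (5) and the definition of $u$, there are $b$, $z'<z$, $\gamma>0$ and late times $t,t'$ with the following property. A substantial set of ascents is in $\mathrm{Hi}(b,z,\gamma)$ at time $t$, and a substantial set of descents is in $\mathrm{Lo}(b,z',\gamma)$ at time $t'$. Restrict each set to one cell of Lemma 1 at that time, and take the corresponding $\sigma$ and $\eta$.

Let $T=\min\{t-t^\uparrow,\ t'-t^\downarrow\}\ge s_nN/2$. Keep only the last $T$ steps before $t$ and before $t'$, respectively. By the Markov property, we can fix initial states from which the two sets of segments are substantial. Relabel the ascending segments by $\sigma$ and call them $X$. Call the descending segments $Y$.

For $r<T$ we have $\bar\Phi(X_r)<a_1<a_2<\bar\Phi(Y_r)$. By (3), condition (a) of Proposition 1 holds with $\rho=(a_2-a_1)/(5L)$ and no subsidized steps.

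By the choice of $T$, either $X$ begins by holding at $u^-$ or $Y$ begins by holding at $u^+$. The other path satisfies (9). Hence $\|(\Phi(X_r)-\Phi(Y_r))_+\|=o(1)$ during the first $s_n/2$ sweeps, which gives (b2). Proposition 1 now contradicts the choice of $\sigma$. This proves (14).

*The fixed point.* Apply Lemma 3 to the final sweeps of the ascents. By (13), there are ascents at whose endpoint both $\|(\Phi-u)_+\|$ and $\|(\Phi-\Psi(u))_+\|$ are as small as we wish. At that endpoint $\bar\Phi\ge a_1$. Therefore the entrywise minimum of $u$ and $\Psi(u)$ has mean at least $a_1$. By (14), their entrywise maximum has mean at most $a_2$. It follows that

$$a_1\le\bar u\le a_2,\qquad\|u-\Psi(u)\|\le a_2-a_1.$$

Let $a_1,a_2\to a$, and use compactness and the continuity of $\Psi$. ■

By (12) and Lemma 8, the set $\mathcal U$ is infinite. This contradicts Assumption 3 and proves Proposition 2.

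### 4.4 Proof of Theorem 1

*The coupling.* Take $s,\delta$ from Lemma 3 for the tolerance $\eta/2$. Reduce $\delta$ so that distinct points of $\mathcal U$ are more than $3\delta$ apart. Run the stationary chain for $sN$ steps, and let $U$ be the point of $\mathcal U$ nearest to $\Phi(X_0)$, breaking ties by a fixed rule.

By Proposition 2, outside an event of probability $e^{-cn^2}$, every $\Phi(X_t)$ is within $\delta$ of $\mathcal U$. One step moves $\Phi$ by $O(1/N)$, so every $\Phi(X_t)$ is then within $\delta$ of $U$.

Draw $Z_0$ from $D_n(U)$ and run the dyadic chain with common noise. Put $G=X_{sN}$ and $Z=Z_{sN}$. Given $U$, the law of $Z$ is $D_n(U)$. Both halves of Lemma 3 together give the required bound on $|G\triangle Z|$.

It remains to show that $\mathbb P(U=u)\le e^{-cn^2}$ for every unstable $u\in\mathcal U$. On that event we can then replace $U$ by a fixed stable solution and draw $Z$ afresh.

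*Escape from an unstable solution.* Differentiating (2) shows that $p$ and $p^*$ have nonnegative partial derivatives, and that $\partial p_{kl}/\partial u_{kl}>0$. Thus $\Psi$ is increasing. Since $v>0$, we have $\partial\Psi_{kl}/\partial u_{lk'}>0$ for all $k,l,k'$, so the Jacobian is irreducible.

Let $y$ be its strictly positive Perron vector at an unstable solution $u$. For small $\varepsilon>0$, the point $a^0=u+\varepsilon y$ satisfies $\Psi(a^0)\ge a^0$. The iterates $a^{k+1}=\Psi(a^k)$ increase to another solution. Fix $\ell>\bar u$, independent of $\varepsilon$, such that no solution has mean in $(\bar u,\ell]$. Then $\bar a^k>\ell$ for some $k$.

We claim that the chain started from $D_n(a^0)$ reaches $\{\bar\Phi>\ell\}$ within $n^3$ steps with probability tending to one. To see this, suppose that $a\le\Psi(a)$ and that $X_0$ is coupled with $Z_0\sim D_n(a)$ so that $\mathbb E|Z_0\setminus X_0|=o(N)$. Use common noise, and let $Nd_t$ be the expected number of dyads meeting $Z_t\setminus X_t$. As in Lemma 3,

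$$d_{t+1}-d_t\le\frac CN\,\mathbb E\|(\Psi(a)-\Phi(X_t))_+\|\le\frac {C'}N\big(d_t+o(1)\big).$$

By Gronwall's inequality, $\mathbb E\|(\Psi(a)-\Phi(X_t))_+\|=o(1)$ uniformly over any fixed number $s$ of sweeps.

Run also a dyadic chain $Z'$ from $D_n(\Psi(a))$, with the same noise. The counting argument of Lemma 3 shows that $\limsup_n\mathbb E|Z'_{sN}\setminus X_{sN}|/N$ tends to zero as $s\to\infty$. Letting $s$ grow slowly with $n$, we recover the initial hypothesis with $\Psi(a)$ in place of $a$. Repeating this $k$ times proves the claim.

Now suppose that $\mathbb P(U=u)=e^{-o(n^2)}$ along a subsequence. The law of $U$ does not depend on $\eta$, so we may use the coupling with $\eta=\varepsilon$. The dyad laws under $D_n(u)$ and $D_n(a^0)$ differ by $O(\varepsilon)$. Hence, given $U=u$, with probability tending to one, $\bar\Phi(G)<\ell$ and $G$ is within $C\varepsilon N$ links of a state from which the claimed event has probability at least $1/2$.

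By (4), the stationary chain crosses the level $\bar\Phi=\ell$ within $2n^3$ steps with probability at least $e^{-\omega(C\varepsilon)N-o(n^2)}$. A crossing visits a state with $|\bar\Phi-\ell|=O(1/N)$. By Proposition 2, this has probability at most $e^{-cn^2}$, where $c$ does not depend on $\varepsilon$. For small $\varepsilon$ we have a contradiction. ■

## 5 Equilibrium selection in special cases

We first return to identical players who value reciprocity, indirect links and popularity. With logistic shocks, this game has a potential only when $v=w$. The next theorem extends the phase diagram of Theorems 11 and 19 in Mele's appendix, which correspond to $m=0$ and $v=w$.

**THEOREM 2** *Let $K=1$, $\mathcal H=\emptyset$, $m\ge0$ and $v,w>0$, and let $F$ be logistic. Put*

$$h=\alpha+\frac{m+v+w}2,\qquad\Gamma(z)=\frac{\sinh z}{\cosh z+e^{-m/2}}.$$

*The points of $\mathcal U$ are $u=z-m/2$, where*

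$$z=h+\frac{v+w}{2}\,\Gamma(z), \tag{15}$$

*and the corresponding link probability is $(1+\Gamma(z))/2$.*

1. *If $h\ne0$, Theorem 1 holds with a deterministic $U$, given by the unique solution of (15) that has the sign of $h$.*
2. *If $h=0$ and $v+w\le2(1+e^{-m/2})$, it holds with $U=-m/2$.*
3. *If $h=0$ and $v+w>2(1+e^{-m/2})$, it holds with $U$ supported on the two points given by the nonzero solutions of (15).*

**Proof.** Solving (2) gives

$$p=\frac{e^u+e^{2u+m}}{1+2e^u+e^{2u+m}}=\frac{1+\Gamma(z)}2.$$

Since $\Psi(u)=\alpha+(v+w)p$, we obtain (15). The function $\Gamma$ is odd and bounded. Its derivative

$$\Gamma'(z)=\frac{1+e^{-m/2}\cosh z}{(\cosh z+e^{-m/2})^2}$$

is strictly decreasing on $[0,\infty)$, and $\Gamma'(0)=1/(1+e^{-m/2})$. This gives the stated numbers of solutions. Parts 2 and 3 follow from Theorem 1, because in part 3 the zero solution is unstable.

For part 1, let $h>0$; the case $h<0$ is symmetric. Suppose that a solution with $p<1/2$ has probability $e^{-o(n^2)}$ along a subsequence. Then, for some $\eta>0$, the set $\{|g|\le(1/2-\eta)N\}$ has stationary probability $e^{-o(n^2)}$.

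Complementing all links gives the same game with direct payoff $\alpha-2h+o(1)$. Put $\rho=\min\{1,h\}$. By monotonicity under common noise, the set $\{|g|\ge(1/2+\eta)N\}$ has stationary probability $e^{-o(n^2)}$ when the direct payoff is $\alpha-\rho$.

Let $X$ be the chain with payoff $\alpha-\rho$. The chain $Y$ with payoff $\alpha$ is its version with every step subsidized. Start both at the same state, and take $T$ so large that both events have at least half their stationary probability at time $T$. The last assertion of Proposition 1 gives a pair with $|X_T\setminus Y_T|\le\eta N$. But $|X_T|-|Y_T|\ge2\eta N$, a contradiction. Solutions with $p<1/2$ therefore have probability at most $e^{-cn^2}$, and can be removed as in Section 4.4. ■

In Theorem 2 the selected density depends only on $v+w$, so it agrees with that of a potential game with the same $\Psi$. One might hope that this always happens, and that the usual one-variable maximization problem still selects the equilibrium. The last theorem shows that it does not.

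Take one type, logistic shocks, $m=0$, $v=w=1$ and $\alpha=-2\beta/5$. Add one externality with coefficient $\beta>0$. In Game I, its graph has vertices $1,\dots,6$ and arcs $34$ and $56$. In Game II, it has vertices $1,\dots,5$ and arcs $34$ and $35$. Both games satisfy Assumptions 1–3, and both have

$$\Psi(u)=\alpha+2F(u)+\beta F(u)^2.$$

**THEOREM 3** *For every sufficiently large $\beta$ there is $c>0$ such that, for large $n$, with stationary probability at least $1-e^{-cn^2}$, the link density is below $0.1$ in Game I and above $0.6$ in Game II.*

**Proof.** In this proof $C$ does not depend on $\beta$. Let $d=|g|/N$, and let $S=n^{-3}\sum_i(\sum_jg_{ij})^2$ be the density of out-stars. The added term is $\beta d^2+o(1)$ in Game I and $\beta S+o(1)$ in Game II.

Game I has a potential. It is $\alpha|g|$, plus $1/n$ times the number of directed two-paths on three players, plus $\beta/(3n^4)$ times the number of ordered triples of vertex-disjoint links. It differs by at most $2N$ from $\beta NW(d)$, where

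$$W(d)=-0.4\,d+d^3/3.$$

We have $W(0)=0$ and $W\le-0.039$ on $[0.1,1]$. There are $2^N$ networks, so the claim for Game I follows.

By the Cauchy–Schwarz inequality, $S\ge d^2-o(1)$. Under common noise, Game II therefore dominates Game I with $\alpha$ lowered by one. Let $\pi'$ be the stationary law of the latter game, and start it at the complete network $\mathbf 1$. At any time it has exactly $\lfloor0.6N\rfloor$ links with probability at most

$$\pi'\big(|g|=\lfloor0.6N\rfloor\big)/\pi'(\mathbf 1)\le e^{-(0.1\beta-C)N},$$

because $W(1)-W(0.6)>0.1$. Thus Game II, started at $\mathbf 1$, falls to density at most $0.6$ by time $T$ with probability at most $Te^{-(0.1\beta-C)N}$.

On the other hand, Game II can reach $\mathbf 1$ by filling rows. Split the players into nearly equal groups, numbered $j=0,\dots,49$. In stage $j$, require that every link out of group $j$ be revised once, in any order, and set to one. During that stage $S\ge j/50-o(1)$, so each choice probability is at least $\frac12e^{-\beta(0.4-j/50)_+-o(1)}$. Since

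$$\frac1{50}\sum_{j=0}^{49}(0.4-j/50)_+=0.084,$$

counting the orders as in (4) shows that, from any state, the chain is at $\mathbf 1$ after $N$ steps with probability at least $e^{-(0.084\beta+C)N}$.

Run the stationary chain for $T=\lceil e^{0.09\beta N}\rceil$ steps. For large $\beta$, the probability that it never visits $\mathbf 1$ is doubly exponentially small. The probability that it visits $\mathbf 1$ and ends with density at most $0.6$ is at most $e^{-(0.01\beta-C)N}$. This proves the claim for Game II. ■

Under Assumptions 1–3, the mean-field equation thus lists the possible long-run networks whether or not the game has a potential, but it does not determine the choice among them. We leave open the problem of finding a general selection rule.
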